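\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{Counting and Sampling Unlabeled Graphs with Fixed Degree Sequences below a Square-Root Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A configuration model can be uniform over stub-labeled graphs, over vertex-labeled graphs, or over isomorphism classes. The last of these has been thought intractable because of its connection with graph isomorphism, and the known polynomial-time samplers for it require bounded degrees. We show that it is tractable for degrees that grow almost as fast as a square root. Let $\Delta$ be the largest degree and let $K$ be the sum of the degrees that are at least three. If $\Delta\le K^{1/2-\eta}$ for a fixed $\eta>0$, then the unlabeled graphs on $n$ vertices with the given degrees can be counted deterministically to within a factor $1\pm\varepsilon$, and sampled to within total variation distance $\varepsilon$ of uniform, in time polynomial in $n$ and $1/\varepsilon$. The time is quasipolynomial when $\Delta$ is at most a small constant times $\sqrt K$. These results hold with or without self-loops and multiedges, and for any number of vertices of degree one and two. They cover power-law degree sequences with exponent above three, but not sequences with larger hubs. The algorithms never test isomorphism. They evaluate a truncation of Burnside's formula that accounts exactly for all small symmetries, and an edge-swapping argument shows that the truncation error is negligible.
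\end{abstract}

\section{Introduction}\label{sec:intro}

To speak of a uniformly random graph with given degrees, one must first say when two graphs are the same. Fosdick, Larremore, Nishimura and Ugander \cite{flnu} showed that this decision can change the conclusions of a network analysis. They distinguished stub-labeled, vertex-labeled and unlabeled graphs, and gave Markov chains for the first two kinds. For the third they observed that a graph $G$ has $n!/|\mathrm{Aut}(G)|$ labelings, and that computing $|\mathrm{Aut}(G)|$ is as hard as graph isomorphism \cite{mathon}. They argued that a uniform sampler would have to overcome this difficulty, and judged a polynomial-time sampler unlikely \cite[Section 4]{flnu}.

Sampling labeled graphs is now much better understood. Swap chains have been shown to mix rapidly for all bipartite degree sequences \cite{fqw} and for all simple degree sequences \cite{openai}. These results do not transfer to unlabeled graphs, because the reweighting factor $|\mathrm{Aut}(G)|$ can vary exponentially within a single space.

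In this paper we give polynomial-time algorithms for unlabeled graphs in nearly the whole sparse range of degrees. Computing $|\mathrm{Aut}(G)|$ is as hard in this range as it is in general, but sampling turns out not to require it.

\subsection{Basic definitions}

We use the four graph spaces of \cite{flnu}. A {\it simple graph} has neither self-loops nor multiedges. A {\it loopy graph} may have one self-loop at each vertex but has no multiedges. A {\it multigraph} may have multiedges but no self-loops, and a {\it loopy multigraph} may have any number of both. A self-loop adds two to the degree. An {\it unlabeled graph} is an isomorphism class in one of these spaces.

For a sequence of positive degrees $k_1,\dots,k_n$ we write
\[
\Delta=\max_i k_i,\qquad K=\sum_{i:\,k_i\ge3}k_i .
\]
Whenever a constant fraction of the stubs (half-edges) belong to vertices of degree at least three, $K$ is comparable to the number of edges. In that case $\sqrt K$ is of the order of the {\it structural cutoff} \cite{bpv}, the degree at which hubs become likely to be adjacent.

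\subsection{Main result}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Fix one of the four graph spaces, a degree sequence realizable in it with $\Delta\le c_0\sqrt K$, and $\varepsilon\in(0,1)$. Put $\lambda=\log K/\log(K/\Delta^2)$. Then in time $n^{O(1)}(K/\varepsilon)^{O(\lambda)}$,
\begin{itemize}
\item[(i)] a deterministic algorithm computes the number of unlabeled graphs with these degrees to within a factor $1\pm\varepsilon$, and
\item[(ii)] a randomized algorithm outputs a graph whose isomorphism class is within total variation distance $\varepsilon$ of uniform.
\end{itemize}
For every fixed $\eta>0$, both tasks take time polynomial in $n$ and $1/\varepsilon$ on all realizable sequences with $\Delta\le\max(1/\eta,\,K^{1/2-\eta})$.
\end{theorem}

The sampler may report failure, and this probability is included in $\varepsilon$. Since $\lambda=O(\log K)$, the running time is quasipolynomial throughout the range $\Delta\le c_0\sqrt K$. We do not obtain an efficient algorithm for all degree sequences.

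The theorem is not limited to sequences whose realizations are usually asymmetric. Leaves and vertices of degree two create many symmetries, and so can vertices of higher degree. Suppose that half of the stubs lie on vertices of degree three and half on vertices of degree $\Delta$. A rough first-moment estimate gives on the order of $\Delta^3/K$ pairs of degree-three vertices with identical neighborhoods, which approaches $\sqrt K$ at the top of our range. Each such pair doubles $|\mathrm{Aut}(G)|$.

We therefore keep all small symmetries and discard only large ones. In Burnside's formula, the edges between two cycles of a permutation fall into bundles. We alter the weight of bundles with more than $R$ edges, in such a way that the cycles interact through only $2R$ variables. The whole sum over permutations can then be evaluated by a recursion. For $\Delta\le K^{1/2-\eta}$, a constant $R$ gives any prescribed inverse-polynomial accuracy in $K$.

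\subsection{A brief history of unlabeled sampling}

{\it Sampling.} Dixon and Wilf \cite{dw} sampled unlabeled graphs by choosing a permutation together with a graph that it fixes, and we use the same principle. Wormald \cite{wormald} added a rejection step and treated regular graphs of fixed degree. The closest predecessor of Theorem~\ref{thm:main} is due to Goldberg and Jerrum \cite{gj}, who sampled unlabeled connected multigraphs in polynomial time for any degree sequence bounded by a constant. Their sampler is exact and enforces connectivity, and ours does neither. We know of no published polynomial-time sampler for irregular sequences of polynomially growing degree. The general-purpose Markov chain for sampling orbits can mix slowly \cite{gjslow}.

{\it Enumeration.} Exact cycle-index formulas for graphs with given degrees go back to Read \cite{read} and Parthasarathy \cite{par}, but have superpolynomially many terms. For labeled graphs of bounded degree, only finitely many power sums matter \cite{gessel}. Our truncation is an approximate substitute for this fact when the degrees and the cycle lengths are unbounded. The use of a low-rank interaction for counting is familiar from Barvinok's algorithm for permanents \cite{barvinok}. A recent preprint \cite{quasi} counts connected unlabeled graphs of bounded degree in quasipolynomial time. For labeled directed graphs, Burstein and Rubin \cite{br} obtained asymptotic expansions of arbitrary order in a degree range like ours.

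{\it Asymmetry.} McKay and Wormald \cite{mw} and Brick, Gao and Southwell \cite{bgs} gave conditions under which a random labeled graph with given degrees has no nontrivial automorphism. Our error bound shares their basic comparison, between the cost of naming a permutation and the improbability of the edges that it forces. The difference is that we remove some symmetries while leaving all the others in place, so the error is measured against the unlabeled count itself.\\

{\bf Organization.} Section~\ref{sec:orbits} represents unlabeled graphs as orbits. Section~\ref{sec:trunc} defines and evaluates the truncated count, and Section~\ref{sec:rare} bounds its error. Section~\ref{sec:alg} assembles the algorithms and proves Theorem~\ref{thm:main}. Section~\ref{sec:apps} gives three consequences.

\section{Unlabeled graphs as orbits}\label{sec:orbits}

We work in a setting that includes both unlabeled and vertex-labeled graphs.

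\begin{definition}[Instance]
An \underline{instance} consists of a graph space, a set $V$ of named vertices with degrees $k_v\ge1$, a partition of $V$ into classes, and numbers $n_1$ and $n_2$ of anonymous vertices of degrees one and two. The vertices in a class have equal degrees, and this degree is at least three if the class has more than one member. Two graphs with these degrees are \underline{equivalent} if some isomorphism between them maps every class to itself.
\end{definition}

Let $U$ be the number of equivalence classes of graphs, and put
\[
n=|V|+n_1+n_2,\qquad K=\sum_{v\in V}k_v,\qquad \Delta=\max_{v\in V}k_v .
\]
Note that $|V|\le K$. To obtain unlabeled graphs, we name the vertices of degree at least three and group them by degree. When $V$ is nonempty, $K$ and $\Delta$ then have their earlier meanings.

\subsection{Threads and diagrams}

Start from a stub at a named vertex $u$ and walk through anonymous vertices of degree two until some other vertex is reached. If the walk passes $j\ge0$ such vertices and stops at a named vertex $v$, we call it a {\it thread} $(u,v,j)$ of {\it length} $j$. Threads are unoriented, and a thread with $u=v$ is {\it closed}. If the walk stops at an anonymous leaf, it is a {\it pendant} thread $(u,*,j)$. Two distinct named vertices are {\it adjacent} if a thread joins them. The components without named vertices are paths and cycles, which we call the {\it debris}.

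Membership in a graph space comes down to two rules.
\begin{itemize}
\item[(R1)] If multiedges are forbidden, there is at most one thread $(u,v,0)$ for each pair $u\ne v$.
\item[(R2)] Threads $(u,u,0)$ and debris cycles on one vertex occur only if self-loops are allowed. Threads $(u,u,1)$, repeated threads $(u,u,0)$, and debris cycles on two vertices occur only if multiedges are allowed.
\end{itemize}

\begin{definition}[Diagram]
A \underline{diagram} is a multiset of threads together with a multiset of unlabeled paths and cycles. It obeys (R2), has $k_v$ stubs at each $v\in V$, and uses exactly $n_1$ and $n_2$ anonymous vertices of degrees one and two. It is \underline{legal} if it also obeys (R1).
\end{definition}

Let $\Gamma$ be the group of permutations of $V$ that preserve every class, and let
\[
\Omega=\{(g,X):\ g\in\Gamma,\ X\text{ a legal diagram},\ gX=X\}.
\]

\begin{lemma}\label{lem:burnside}
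Every equivalence class of graphs is represented by exactly $|\Gamma|$ pairs in $\Omega$. In particular, $|\Omega|=|\Gamma|\,U$.
\end{lemma}
\begin{proof}
A legal diagram specifies a graph up to renaming its anonymous vertices. Equivalence classes are therefore the orbits of $\Gamma$ on legal diagrams. The stabilizers of the members of one orbit have sizes summing to $|\Gamma|$.
\end{proof}

\subsection{Bundles}

Fix $g\in\Gamma$, and count its fixed points as cycles of length one.

\begin{definition}[Bundle]
A \underline{bundle} is an orbit under $g$ of a pair $\{u,v\}$ whose vertices lie in different cycles of $g$.
\end{definition}

Cycles of lengths $a$ and $b$ are joined by $\gcd(a,b)$ bundles, each consisting of $L=\mathrm{lcm}(a,b)$ pairs. In a $g$-invariant diagram, all pairs of a bundle carry the same multiset of thread lengths. Suppose that this multiset has $w$ elements, with sum $J$. Then the bundle contains $wL$ threads, of total length $JL$. It uses $wL/a$ stubs at each vertex of the first cycle and $wL/b$ at each vertex of the second.

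Let $f^+(w,J)$ be the number of multisets of $w$ nonnegative integers with sum $J$, and let $f(w,J)$ be the number of these that (R1) permits. Put $\sigma=1$ if multiedges are forbidden and $\sigma=0$ otherwise. Then
\begin{equation}\label{eq:F}
F(z,q):=\sum_{w,J}f(w,J)z^wq^J=\frac{(1-z^2)^\sigma}{\prod_{j\ge0}(1-zq^j)}
=\exp\sum_{s\ge1}\frac{z^s}{s}\Big(\frac1{1-q^s}-2\sigma\mathbf 1_{2\mid s}\Big).
\end{equation}
The same formula with $\sigma=0$ generates $f^+$.

\section{A truncated count}\label{sec:trunc}

\subsection{Signed weights}

Fix an integer $R$ with $0\le R\le K$. Let $F_L$ be the series obtained by keeping only the terms with $sL\le R$ in the exponent of \eqref{eq:F}, and let $f_L(w,J)$ be its coefficients. Then
\begin{equation}\label{eq:fL}
f_L(w,J)=f(w,J)\ \text{ if } wL\le R,\qquad\text{and}\qquad |f_L(w,J)|\le f^+(w,J)\ \text{ always.}
\end{equation}
The first statement holds because the coefficient of $z^w$ involves only terms with $s\le w$. The second holds because each coefficient of the truncated exponent is bounded in absolute value by the corresponding coefficient of the full exponent with $\sigma=0$.

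\begin{definition}[Admissible pair]
A bundle is \underline{long} in a diagram if it contains more than $R$ threads. A pair $(g,X)$ is \underline{admissible} if $X$ is a $g$-invariant diagram that obeys (R1) except possibly on its long bundles. Its \underline{weight} is
\[
\omega(g,X)=\prod_{\text{long bundles}}\frac{f_L(w,J)}{f^+(w,J)} .
\]
\end{definition}

Every pair in $\Omega$ is admissible. Let $B$ be the set of admissible pairs with at least one long bundle, and let $W$ be the total weight of all admissible pairs.

\begin{lemma}\label{lem:error}
We have $\sum|\omega(g,X)-\mathbf 1_\Omega(g,X)|\le2|B|$, where the sum is over admissible pairs. If $R\ge K/2$, then $B$ is empty.
\end{lemma}
\begin{proof}
An admissible pair outside $B$ lies in $\Omega$ and has weight one. On $B$ we have $|\omega|\le1$ by \eqref{eq:fL}. No bundle contains more than $K/2$ threads.
\end{proof}

\subsection{Evaluating the total weight}

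Let $t$ and $q$ mark anonymous vertices of degrees one and two. The debris has generating function
\[
D=\prod_{j\ge0}(1-t^2q^j)^{-1}\prod_{j}(1-q^j)^{-1},
\]
where the second product runs over the cycle sizes allowed by (R2). Let $\Lambda(z,q)$ count the multisets of closed threads at one vertex allowed by (R2), by number and total length.

Consider a cycle of $g$ of length $a$, and let $x$ mark stubs per vertex. The invariant choices of threads whose named ends all lie in this cycle have generating function
\[
I_a(x)=\Lambda(x^2,q^a)\;F(x^2,q^a)^{\lfloor(a-1)/2\rfloor}\;F(x,q^{a/2})^{\mathbf 1_{2\mid a}}\prod_{j\ge0}(1-xt^aq^{aj})^{-1}.
\]
The factors count closed threads, threads between non-opposite vertices, threads between opposite vertices, and pendant threads.

Give each cycle $c$ of $g$ a variable $x_c$, and write $k_c$ for the degree of its vertices. By \eqref{eq:fL} and the definition of $\omega$, the choices for a bundle with given $w$ and $J$ have total weight $f_L(w,J)$, whether or not the bundle is long. Hence
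\begin{equation}\label{eq:product}
\sum_X\omega(g,X)=\Big[t^{n_1}q^{n_2}\prod_cx_c^{k_c}\Big]\;D\,\prod_cI_{|c|}(x_c)\prod_{\text{bundles}}F_L\big(x_c^{L/|c|}x_{c'}^{L/|c'|},q^L\big),
\end{equation}
where $c$ and $c'$ are the two cycles that a bundle joins.

\begin{lemma}\label{lem:rank}
There are series $\gamma_1,\dots,\gamma_{2R}$ in $q$, and polynomials $\phi_{i,a}(x)$ without constant term, such that the bundles between any two cycles of lengths $a$ and $b$, with variables $x$ and $x'$, together contribute
\[
\exp\sum_{i=1}^{2R}\gamma_i\,\phi_{i,a}(x)\,\phi_{i,b}(x')
\]
to the product in \eqref{eq:product}.
\end{lemma}
\begin{proof}
The contribution is $F_L(x^{L/a}x'^{L/b},q^L)^{\gcd(a,b)}$. In its logarithm, substitute $r=sL$. Then $r$ runs over the common multiples of $a$ and $b$ up to $R$, and $\gcd(a,b)/s=ab/r$. Moreover, $s$ is even exactly when both $2a$ and $2b$ divide $r$. The logarithm is therefore
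\[
\sum_{r=1}^R\frac{(ax^{r/a})(bx'^{r/b})}{r}\Big(\frac{\mathbf 1_{a\mid r}\mathbf 1_{b\mid r}}{1-q^r}-2\sigma\,\mathbf 1_{2a\mid r}\mathbf 1_{2b\mid r}\Big).
\]
For $1\le r\le R$, take
\[
\gamma_r=\frac1{r(1-q^r)},\quad\phi_{r,a}=ax^{r/a}\mathbf 1_{a\mid r},\qquad
\gamma_{R+r}=-\frac{2\sigma}r,\quad\phi_{R+r,a}=ax^{r/a}\mathbf 1_{2a\mid r}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dp}
The number $W$ can be computed exactly in time $(n+K)^{O(1)}(K+1)^{O(R)}$.
\end{lemma}
\begin{proof}
We work with polynomials $P(y)$ in variables $y_1,\dots,y_{2R}$, with coefficients in $\mathbb Q[t,q]/(t^{n_1+1},q^{n_2+1})$. Define linear operators
\begin{equation}\label{eq:T}
(T_{k,a}P)(y)=[x^k]\;I_a(x)\,\exp\Big(\sum_iy_i\phi_{i,a}(x)\Big)\,P\big((y_i+\gamma_i\phi_{i,a}(x))_i\big).
\end{equation}
Start from $P=D$ and apply $T_{k_c,|c|}$ for each cycle $c$ in some list. By induction, the result is
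\[
\Big[\prod_cx_c^{k_c}\Big]\;D\prod_cI_{|c|}(x_c)\;
\exp\Big(\sum_{i,c}y_i\phi_{i,|c|}(x_c)+\sum_i\sum_{c<c'}\gamma_i\phi_{i,|c|}(x_c)\phi_{i,|c'|}(x_{c'})\Big),
\]
which does not depend on the order of the list. By Lemma~\ref{lem:rank}, using all cycles of $g$, setting $y=0$ and extracting $[t^{n_1}q^{n_2}]$ gives \eqref{eq:product}.

It remains to sum over $g$. Let $E_{k,N}$ be the average of $\prod_cT_{k,|c|}$ over all permutations of $N$ points. In a uniform permutation, the length of the cycle through a given point is uniform on $\{1,\dots,N\}$. Thus
\begin{equation}\label{eq:E}
E_{k,0}P=P,\qquad E_{k,N}P=\frac1N\sum_{a=1}^NT_{k,a}E_{k,N-a}P .
\end{equation}
Starting from $D$, apply $E_{k,N}$ for each class in turn, where $k$ is its degree and $N$ its size. The coefficient of $t^{n_1}q^{n_2}$ at $y=0$ is $W/|\Gamma|$.

This takes at most $|V|^2$ applications of \eqref{eq:T}. Since $\phi_{i,a}$ has no constant term, $T_{k,a}$ raises the degree in $y$ by at most $k$. All polynomials therefore have degree at most $K$ in $y$, and at most $(K+1)^{2R}$ monomials in $y$. One application multiplies a common denominator by at most $K!\,(R!)^K$, and multiplies the sum of the absolute values of the coefficients by at most $2^{(n+K)^{O(1)}}$. Applications are nested at most $|V|$ deep, so all numbers have polynomially many bits.
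\end{proof}

Sampling requires partial sums as well. The {\it outline} of an admissible pair $(g,X)$ consists of $g$ and the monomial that $X$ selects from each factor of \eqref{eq:product}. We reveal an outline in the following order.
\begin{enumerate}
\item The cycles of $g$, each time taking the cycle through the first vertex not yet covered.
\item The monomials of the bundles at the first cycle, then those of the remaining bundles at the second cycle, and so on.
\item The monomials of the factors $I_{|c|}$ and $D$.
\end{enumerate}
For $K\ge1$ this takes at most $4K^2$ steps.

\begin{lemma}\label{lem:partial}
The total weight of the admissible pairs whose outline begins with a given initial segment can be computed within the time bound of Lemma~\ref{lem:dp}.
\end{lemma}
\begin{proof}
During stage 1, use $T_{k,a}$ for each revealed cycle, and $N!\,E_{k,N}$ for each class with $N$ vertices still uncovered.

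Afterwards, each revealed factor of \eqref{eq:product} is replaced by a single term. This contributes a known constant and lowers the exponents to be extracted. During stage 2, the unrevealed bundles are some of those at the current cycle $c$, together with all bundles among later cycles. Adjoin $x_c$ to the coefficient ring, truncated at degree $k_c$. For each later cycle $c'$, multiply $I_{|c'|}$ by the factors of the unrevealed bundles between $c$ and $c'$, and apply \eqref{eq:T} with this modified series. Then multiply by $I_{|c|}(x_c)$ and extract the required power of $x_c$.

A cycle with no unrevealed bundle contributes just one coefficient of its series $I$. This covers the earlier cycles in stage 2 and all cycles in stage 3.
\end{proof}

\section{Long bundles are rare}\label{sec:rare}

We now bound $|B|/|\Omega|$. Given a pair in $B$, we delete most of the threads near its long bundles, and then reconnect the free stubs by double edge swaps. The swaps can be made in many more ways than they can be undone.

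Throughout this section we assume that $\Delta\le c_0\sqrt K$, where $c_0$ is a sufficiently small absolute constant, and that
\begin{equation}\label{eq:R}
\frac{32\log K}{\log(1/\rho)}\le R<\frac K2,\qquad\text{where}\quad\rho=\max\big(\Delta/\sqrt K,\ K^{-1/12}\big).
\end{equation}
Since $\Delta\ge1$, we have $K\ge c_0^{-2}$ and $\rho\le c_0^{1/6}$. Also $R\ge384$. We fix an order on $V$, and make every choice below by a fixed rule unless it is described as free.

\subsection{Pruning}

Let $(g,X)\in B$. Link two cycles of $g$ of length at least two if a thread joins them. A {\it cluster} is the union of the cycles in one connected component, and its {\it volume} is the sum of the degrees of its vertices. A thread with one end in a cluster has its other end in the same cluster, at a fixed point of $g$, or at an anonymous leaf. A {\it heavy pair} is a pair of fixed points joined by more than $R$ threads. Every long bundle is a heavy pair or meets a cluster of volume greater than $R$.

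A {\it site} is either an adjacent pair of fixed points, or a triple $(x,*,j)$ that occurs as a pendant thread at a fixed point $x$. Sites are counted without multiplicity. We call $(g,X)$ {\it rich} if it has at least $K/8$ sites, and {\it poor} otherwise.
\begin{itemize}
\item In the rich case we {\it select} the clusters of volume greater than $R$, the nonempty bundles that meet them, and the heavy pairs.
\item In the poor case we select all clusters and all nonempty bundles.
\end{itemize}
Let $S$ be the union of the selected clusters. Let $h\in\Gamma$ be the identity on $S$ and agree with $g$ elsewhere.

In each selected cluster, take a rooted spanning tree on its cycles. Choose one {\it representative} vertex in each cycle, working outward from the root, so that it is adjacent to the representative of the parent cycle. This is possible because, by invariance, every vertex of the parent cycle has a neighbor in the child cycle. We call these adjacent pairs {\it tree pairs}; they lie in different bundles. The remaining vertices of $S$ are {\it copies}, and $\nu$ denotes their number.

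We now delete the following threads.
\begin{itemize}
\item[(P1)] In each selected bundle, all threads but one, called its {\it witness}. The witness lies on the tree pair if the bundle has one. Otherwise, if the bundle meets $S$, it lies on a pair containing a representative.
\item[(P2)] All threads with both ends in one cycle of $S$, including closed threads, and all pendant threads at copies.
\item[(P3)] In the poor case only, all closed threads at fixed points of $g$, and all but one of each set of identical pendant threads at these points.
\end{itemize}
Let $Y$ be what remains, and let $p$ be the number of stubs at named vertices that have been freed.

\begin{lemma}\label{lem:prune}
The pruning has the following properties.
\begin{itemize}
\item[(a)] $Y$ is $h$-invariant and obeys (R1). Every freed stub lies at a fixed point of $h$.
\item[(b)] A cycle in $S$ of length $a$ and degree $k$ has at least $(a-1)k$ freed stubs.
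\item[(c)] In the rich case, the number of selected clusters plus the number of heavy pairs is between $1$ and $2p/R$. In the poor case, $p\ge3K/8$. In both cases $p\ge R/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The permutation $h$ fixes all named ends of a thread that meets $S$, and acts as $g$ on the other threads. So $X$ is $h$-invariant. Every deleted thread has its named ends fixed by $h$, so $Y$ is $h$-invariant too. Every long bundle is selected and retains a single thread, which gives (R1).

(b) A nonempty bundle at the cycle uses at least $a$ of its stubs and retains one. A fraction $1/a$ of its pendant threads remain, and none of its internal threads remain. Hence at most $k$ of its $ak$ stubs remain in use.

(c) In the rich case, a selected cluster has at least half of its stubs freed by (b), which is more than $R/2$. A heavy pair frees at least $2R$ stubs outside $S$. At least one such cluster or pair exists, since there is a long bundle.

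In the poor case, exactly one thread remains for each site, and these threads use $K'<K/4$ stubs. Of the other $K-K'$ stubs at most half remain in use, because a nonempty bundle meeting $S$ has at least two threads and at most half of the pendant threads at $S$ remain. So $p\ge(K-K')/2\ge3K/8\ge R/2$.
\end{proof}

\subsection{Rewiring}

Suppose that $e_1$ pendant threads and $e_2$ other threads were deleted, so that $p=e_1+2e_2$. We complete $Y$ to a diagram in three steps.\\

{\bf Step 1: Leaves and lengths.} If $e_1$ is odd, restore one deleted pendant thread, at the first vertex that has one. Pair off the other deleted pendant threads, and add $\lfloor e_1/2\rfloor$ isolated edges to the debris. The number of anonymous leaves is now $n_1$ again.

Form a {\it length list}. It begins with the lengths of the $e_2$ deleted non-pendant threads, sorted by their ends, and continues with the total length of each pair of pendant threads. The list has $\lfloor p/2\rfloor$ entries, there are $2\lfloor p/2\rfloor$ free stubs, and the entries sum to the number of missing anonymous vertices of degree two.\\

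{\bf Step 2: Creating sites (poor case only).} Let $\ell=\lceil K/100\rceil$. Sort the free stubs by the degrees of their vertices, and split them into a lower and an upper half. Each half has $\lfloor p/2\rfloor\ge K/6\ge8\ell$ stubs.

Create $\ell$ threads one at a time, each joining two free stubs of the upper half at distinct nonadjacent vertices. This is possible because at least $K/8$ of these stubs stay free, while any stub rules out at most $\Delta(\Delta+1)<K/8$ stubs, itself included. Sort the new threads by their ends and give them the first $\ell$ lengths in the list.\\

{\bf Step 3: Swaps.} Sort the remaining free stubs by vertex and pair them consecutively. Let $(u_1,v_1),\dots,(u_m,v_m)$ be the resulting pairs of vertices; $u_i=v_i$ is allowed. From now on, sites are defined with respect to $h$ and the current threads. A site is {\it usable} unless it is the pair of ends of a witness.

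Treat each pair $(u,v)$ in turn, and let $j$ be the next entry of the length list. Freely choose a usable site, none of whose named vertices equals or is adjacent to $u$ or $v$. Take a thread $(x,y,j')$ of that site, where $y=*$ if it is pendant, and make the swap
\begin{equation}\label{eq:swap}
(x,y,j')\ \leadsto\ (u,x,j),\ (v,y,j').
\end{equation}

A {\it run} consists of a starting pair $(g,X)\in B$ and a sequence of these free choices. Its {\it result} is $(h,X')$, where $X'$ is the final diagram. The numbers $p$, $\nu$ and $m$, and the pairs $(u_i,v_i)$, depend only on $(g,X)$.

\begin{lemma}\label{lem:forward}
Each $(g,X)\in B$ starts at least $(K/200)^m$ runs. Every result lies in $\Omega$ and still contains all the witnesses.
\end{lemma}
\begin{proof}
Step 3 begins with at least $K/100$ usable sites. In the poor case they come from Step 2. In the rich case all the original sites are usable except the heavy pairs, of which there are at most $K/(2R)\le K/16$.

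A swap destroys at most one usable site and creates the usable site $\{u,x\}$, so their number never decreases. The condition on $u$ and $v$ excludes at most $(2\Delta+2)\Delta\le K/200$ sites. This leaves at least $K/200$ choices for each swap.

Each new non-pendant thread joins two distinct vertices that were not adjacent, and the two threads created by \eqref{eq:swap} have different pairs of ends. So (R1) and (R2) are preserved. Only threads whose named ends are fixed by $h$ are changed, so $h$-invariance is preserved. The degrees and the numbers of anonymous vertices are correct at the end, and no witness is ever removed.
\end{proof}

To undo a run we will have to name the $\nu$ copies, in up to $K^\nu$ ways. The next lemma shows that the swaps pay for this. It uses the fact that the vertices moved by $g$ have degree at least three.

\begin{lemma}\label{lem:pay}
For every $(g,X)\in B$,
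\[
K^{\nu}\prod_{i=1}^m\frac{k_{u_i}k_{v_i}}K\le K^{1/3}(4\rho)^{p/2}.
\]
\end{lemma}
\begin{proof}
Give a freed stub at $v$ the charge $\kappa_v=1/\max(k_v,3)$. By Lemma~\ref{lem:prune}(b), a cycle of length $a$ in $S$ has total charge at least $a-1$. So $\nu$ is at most the total charge.

The stub restored in Step 1, if any, has charge at most $1/3$. Each of the $2\ell$ stubs used in Step 2 has charge no larger than that of any stub in the lower half. The lower half has at least $8\ell$ stubs, and all of them are used in Step 3. Hence
\[
\nu\le\frac13+\frac54\sum_{i=1}^m(\kappa_{u_i}+\kappa_{v_i}).
\]

Let $k^*=\rho\sqrt K=\max(\Delta,K^{5/12})$. We claim that $k_vK^{5\kappa_v/4}\le4k^*$ for every $v$. For $k_v\le3$ the left side is at most $3K^{5/12}$. The function $k\mapsto kK^{5/(4k)}$ first decreases and then increases, so on $[3,k^*]$ it is largest at an endpoint. Since $K^{5/4}\le(k^*)^3$, its value at $k^*$ is at most $k^*(k^*)^{3/k^*}\le e^{3/e}k^*\le4k^*$. This proves the claim.

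The left side of the lemma is therefore at most $K^{1/3}(4\rho)^{2m}$. Finally, $4\rho\le1$, and $m\ge\frac78\lfloor p/2\rfloor\ge p/4$.
\end{proof}

\subsection{Undoing a run}

The {\it plan} of $(g,X)$ records the following data.
\begin{itemize}
\item Whether the pair is rich or poor.
\item The set $S$, the restriction of $g$ to $S$, the representatives, and the ends of the witnesses.
\item A list of nonnegative integers, called the {\it multiplicities}:
\begin{itemize}
\item for each selected bundle, the number $w-1$;
\item for each cycle of length $a$ in $S$, the numbers of closed and of pendant threads per vertex, and the number of threads per pair at each of the $\lfloor a/2\rfloor$ distances around the cycle;
\item in the poor case, for each fixed point $v$ of $g$, the number of closed threads at $v$ and, for $1\le i\le k_v$, the number of deleted duplicates of the $i$th shortest pendant thread of $Y$ at $v$ (zero if there is none).
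\end{itemize}
\item In the poor case, the number of stubs that Step 2 uses at each vertex.
\end{itemize}
The plan determines the ends of every deleted thread. It therefore determines $p$, $\nu$, $e_1$, and the pairs $(u_i,v_i)$. Each multiplicity is at most the number of deleted threads of the kind it describes, so the multiplicities sum to at most $p$.

\begin{lemma}\label{lem:backward}
At most $2^{3p}K\prod_{i=1}^mk_{u_i}k_{v_i}$ runs have a given plan and a given result.
\end{lemma}
\begin{proof}
The plan and $h$ determine $g$. Undo the swaps in reverse order. For the $i$th swap, identify its two new threads among those at $u_i$ and at $v_i$, in at most $k_{u_i}k_{v_i}$ ways. This recovers the preceding threads, the chosen site, and one entry of the length list.

In the poor case, identify the threads created in Step 2, in at most $2^K\le2^{3p}$ ways. Their lengths complete the length list. Identify the restored pendant thread, if any, in at most $K$ ways. Removing these threads and $\lfloor e_1/2\rfloor$ isolated edges leaves $Y$.

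The plan gives the ends of the deleted non-pendant threads, and the length list gives their lengths. The pendant threads at a copy have the same lengths as those at its representative, which lie in $Y$. The pendant threads deleted under (P3) are duplicates of threads of $Y$, in the recorded numbers. So $X$ is determined.
\end{proof}

\begin{lemma}\label{lem:plans}
Fix $(h,X')\in\Omega$ and $p\ge1$. Summing over the plans with this value of $p$ that occur in runs with result $(h,X')$,
\[
\sum K^{-\nu}\le2^{25p}K^{4p/R}.
\]
\end{lemma}
\begin{proof}
We first specify everything except the identities of the copies. This includes the cycle lengths, and hence $\nu$. Listing the copies in order around each cycle then completes the plan in at most $K^\nu$ ways. It is therefore enough to bound the number of partial specifications. We use the fact that there are at most $2^{N+p}$ lists of $N$ nonnegative integers with sum at most $p$.

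Consider the rich case. List the heavy pairs and the representatives of the root cycles. By Lemma~\ref{lem:prune}(c), there are at most $2K^{4p/R}$ such lists.

Now explore $X'$ from the roots. On first reaching a representative $u$, mark each of its at most $k_u$ neighbors in $X'$ in one of three ways: joined to $u$ by a tree pair, joined to $u$ by another witness, or neither. Then continue along the tree pairs. All witnesses survive in $X'$, so this finds every representative and every witness that meets $S$. The degrees of the representatives sum to at most $p$ by Lemma~\ref{lem:prune}(b), so there are at most $3^p$ markings.

The numbers $a-1$, one for each cycle in $S$, are positive and sum to at most $p$. This gives at most $2^p$ choices of cycle lengths. Every selected bundle loses a thread, so there are at most $p$ of them. A cycle has $\lfloor a/2\rfloor+2\le3(a-1)$ multiplicities, and these numbers also sum to at most $p$. Hence there are at most $2p$ multiplicities, with at most $2^{3p}$ possible lists of values. The rich case contributes at most $2\cdot48^pK^{4p/R}$.

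In the poor case there are at most $2^K$ choices for each of four items: the set of representatives, the set of witnesses in $X'$, the cycle lengths, and the numbers of stubs used in Step 2. There are at most $4K$ multiplicities, with at most $2^{5K}$ lists of values. Since $K\le8p/3$, the poor case contributes at most $2^{9K}\le2^{24p}$.
\end{proof}

The last four lemmas combine to give the error bound.

\begin{theorem}\label{thm:rare}
If $\Delta\le c_0\sqrt K$ and $R\ge32\log K/\log(1/\rho)$, then $|B|\le\rho^{R/12}\,|\Omega|$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:error} we may assume that $R<K/2$. Give each run the mass $(200/K)^m$. By Lemma~\ref{lem:forward}, the total mass is at least $|B|$.

We have $200^m\le2^{4p}$, because $m\le p/2$. By Lemmas~\ref{lem:backward} and \ref{lem:pay}, the runs with a given plan and result have total mass at most
\[
2^{7p}K\prod_{i=1}^m\frac{k_{u_i}k_{v_i}}K\le K^{4/3}\,2^{8p}\rho^{p/2}K^{-\nu}.
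\]
Sum over plans using Lemma~\ref{lem:plans}, then over $p\ge R/2$ and over results. This gives
\[
|B|\le|\Omega|\,K^{4/3}\sum_{p\ge R/2}\big(2^{33}K^{4/R}\rho^{1/2}\big)^p .
\]
The hypothesis on $R$ says that $K\le\rho^{-R/32}$, so $K^{4/R}\le\rho^{-1/8}$ and $K^{4/3}\le\rho^{-R/24}$. For $c_0$ small enough, $2^{34}\le\rho^{-1/8}$. The sum is then at most $\sum_{p\ge R/2}(\rho^{1/4}/2)^p\le\rho^{R/8}$, and the theorem follows.
\end{proof}

\section{Counting and sampling}\label{sec:alg}

We sample by revealing an outline one step at a time, as in the usual reduction of sampling to counting \cite{jvv}. Our partial sums may be negative, and we replace negative values by zero. A similar device appears in \cite{bms}.

\begin{lemma}\label{lem:clip}
Let $\pi$ be a probability distribution on the leaves of a finite rooted tree of depth at most $H$. Let $\tilde\pi$ be a real function on the leaves with $\|\tilde\pi-\pi\|_1\le\delta$. Extend both to all nodes by summation. Walk down from the root, choosing each child with probability proportional to $\max(\tilde\pi,0)$, and arbitrarily if all these values vanish. The leaf reached is within total variation distance $H\delta$ of $\pi$.
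\end{lemma}
\begin{proof}
At a node of positive probability, let $\alpha$ and $\beta$ be the vectors of values of $\pi$ and of $\max(\tilde\pi,0)$ on its children. The two resulting distributions on the children are within total variation distance $\|\alpha-\beta\|_1/\|\alpha\|_1$. This also holds when $\beta=0$.

Couple the walk optimally with the walk for $\pi$, for as long as they agree. They first separate at this node with probability at most $\|\alpha-\beta\|_1$, which is at most the sum of $|\tilde\pi-\pi|$ over the leaves below the node. The nodes at each depth contribute at most $\delta$ in total.
\end{proof}

\begin{theorem}\label{thm:general}
Consider an instance with $U>0$ and $1\le\Delta\le c_0\sqrt K$. Let $\lambda=\log K/\log(K/\Delta^2)$ and $\varepsilon\in(0,1)$. In time $n^{O(1)}(K/\varepsilon)^{O(\lambda)}$ one can compute $U$ deterministically to within a factor $1\pm\varepsilon$, and sample an equivalence class to within total variation distance $\varepsilon$ of uniform.
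\end{theorem}
\begin{proof}
Take
\begin{equation}\label{eq:choice}
R=\min\Big(K,\ \Big\lceil\frac{36\log(K/\varepsilon)}{\log(1/\rho)}\Big\rceil\Big).
\end{equation}
By Theorem~\ref{thm:rare}, or by Lemma~\ref{lem:error} if $R=K$, we have $|B|\le(\varepsilon/K)^3|\Omega|$. Lemmas~\ref{lem:burnside} and \ref{lem:error} now show that $W/|\Gamma|$ is within a factor $1\pm\varepsilon$ of $U$.

Let $\pi$ be the distribution of the outline of a uniform pair in $\Omega$. Let $\tilde\pi$ assign to each outline the total weight of its admissible pairs, divided by $|\Omega|$. By Lemma~\ref{lem:error}, $\|\tilde\pi-\pi\|_1\le2(\varepsilon/K)^3$. The walk of Lemma~\ref{lem:clip} does not require the value of $|\Omega|$, and Lemma~\ref{lem:partial} supplies its weights. A monomial has polynomially many possible values. When a cycle is revealed, its weight depends only on its length. So we can choose the length first, allowing for the number of cycles of each length, and then choose the members uniformly. The outline obtained is within distance $8\varepsilon^3/K\le\varepsilon/2$ of $\pi$.

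Given its outline, a uniform pair in $\Omega$ consists of independent uniform legal choices for the debris, for each cycle and for each bundle, each with a prescribed monomial. The series $D$, $I_a$ and $F$ are products of factors of the forms $1+\mu$ and $(1-\mu)^{-1}$ with $\mu$ a monomial, and only polynomially many factors matter. So each choice can be made in polynomial time, one factor at a time, from the coefficients of the partial products. We report failure if no legal choice exists. By Lemma~\ref{lem:burnside}, the class of the output is within distance $\varepsilon/2$ of uniform. Simulating the rational probabilities with fair bits adds an error of at most $\varepsilon/2$ at polynomial cost.

Finally, $\log K/\log(1/\rho)=\max(2\lambda,12)\le12\lambda$, since $\lambda\ge1$. Hence $(K+1)^{O(R)}=(K/\varepsilon)^{O(\lambda)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
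Statements (i) and (ii) are Theorem~\ref{thm:general} for the instance in which the vertices of degree at least three are named and grouped by degree.

Now fix $\eta$ and suppose that $\Delta\le\max(1/\eta,K^{1/2-\eta})$. We may assume $\eta\le1/4$. If $K$ exceeds a suitable constant depending on $\eta$, then $\Delta\le K^{1/2-\eta}\le c_0\sqrt K$. In that case $\lambda\le1/(2\eta)$, and $K\le n\Delta$ gives $K\le n^2$, so the time is polynomial. Otherwise take $R=K$. Then $B$ is empty, the weights are exact, and Lemmas~\ref{lem:dp} and \ref{lem:partial} take polynomial time because $K$ is bounded.
\end{proof}

Algorithm~\ref{alg} summarizes the sampler.

\begin{algorithm}[H]
\caption{unlabeled sampling}\label{alg}
\begin{algorithmic}
\REQUIRE graph space, realizable degree sequence with $\Delta\le c_0\sqrt K$, tolerance $\varepsilon$
\ENSURE a graph whose isomorphism class is within distance $\varepsilon$ of uniform
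\STATE name the vertices of degree at least three, and set $R$ by \eqref{eq:choice}
\WHILE{the outline is incomplete}
\STATE compute the weights of its possible next entries (Lemma~\ref{lem:partial})
\STATE replace negative weights by zero, and choose an entry in proportion to its weight
\ENDWHILE
\FOR{the debris, each cycle, and each bundle}
\STATE make a uniform legal choice with the prescribed monomial, failing if there is none
\ENDFOR
\STATE expand the threads into paths and return the graph
\end{algorithmic}
\end{algorithm}

\section{Applications}\label{sec:apps}

\subsection{Heavy-tailed degree sequences}

Draw $n$ degrees independently from a distribution with $\Pr(k\ge3)>0$ and $\Pr(k\ge x)=O(x^{1-\tau})$ for some $\tau>3$. With high probability, $K=\Theta(n)$ and $\Delta\le n^{1/(\tau-1)}\log n$. Since $1/(\tau-1)<1/2$, the polynomial-time part of Theorem~\ref{thm:main} applies whenever the sequence is realizable. The unlabeled configuration model can thus be sampled for such sequences in all four graph spaces.

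\subsection{Deterministic computations in vertex-labeled spaces}

Name every vertex and place it in a class of its own. The equivalence classes are then the vertex-labeled graphs, and $K=2M$, where $M$ is the number of edges. For fixed $\eta$ and $\Delta\le(2M)^{1/2-\eta}$, Theorem~\ref{thm:general} gives a deterministic fully polynomial approximation scheme for the size of each of the four vertex-labeled spaces. As before, bounded $K$ is handled with $R=K$.

The null term in the generalized modularity of \cite{flnu} is the expected number of edges between two vertices, which is estimated there by simulation. In the same degree range it can be computed deterministically. Given $u\ne v$, order the vertices so that $\{u,v\}$ is the first bundle revealed. Lemma~\ref{lem:partial} gives the total weight $W_w$ of the admissible pairs with $w$ edges between $u$ and $v$. By Lemma~\ref{lem:error}, the vector $(W_w/W)_w$ is within $O((\varepsilon/K)^3)$ of the true distribution in $\ell^1$. Hence $\sum_w wW_w/W$ gives the expectation to within an additive $O(\varepsilon)$.

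\subsection{The role of graph isomorphism}

Let $G$ be a connected simple graph other than the complete graph on four vertices. Adding $N$ disjoint copies of that complete graph multiplies $|\mathrm{Aut}(G)|$ by $24^NN!$, and a polynomially large $N$ ensures that $\Delta\le K^{1/3}$. Counting automorphisms is therefore as hard on the sequences covered by Theorem~\ref{thm:main} as it is in general.

Suppose that a polynomial-time procedure could compute $|\mathrm{Aut}(G)|$, with bounded error probability, from uniform unlabeled samples with the degrees of $G$. It uses polynomially many samples, so ours could be substituted with an inverse-polynomial $\varepsilon$. Graph isomorphism would then have a randomized polynomial-time algorithm. Thus, unless such an algorithm exists, samples with the degrees of $G$ do not yield $|\mathrm{Aut}(G)|$ in the way suggested in \cite{flnu}.

\section{Conclusions}

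Unlabeled graphs with a fixed degree sequence can be approximately counted and sampled in polynomial time when $\Delta\le K^{1/2-\eta}$, and in quasipolynomial time when $\Delta\le c_0\sqrt K$. Their symmetries may be numerous, but the symmetric pieces that matter are individually small, and a generating function in few variables accounts for all of them at once.

The results concern complexity, and the exponents and constants in our proofs are far too large for practical use. The sampler is approximate, its cost depends on $1/\varepsilon$ rather than $\log(1/\varepsilon)$, and it does not enforce connectivity. The main open case is that of hubs above the cutoff, which includes power laws with exponent between two and three. For such hubs a swap can no longer be made in more ways than it can be undone, and our error bound fails. Whether every degree sequence admits a polynomial-time unlabeled sampler remains open.

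\end{document}
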